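# A SHORT PROOF OF CANONICAL LATENT CAUSAL-MODEL IDENTIFICATION FROM MULTI-ENVIRONMENT MIXED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent linear Gaussian DAG may be visible only through unknown monotone distortions and ordinal thresholds. Anonymous (2026) proved that several environments identify such a model, up to the units of its variables, when they share coefficients and measurements and the structural noises have pairwise distinct variance profiles. We give a short, self-contained proof under the same assumptions. One cut per coordinate reduces every measurement type to the binary case, where the latent correlation is unique because two distinct lines cannot meet twice. The ratio $\Omega_e\Omega_0^{-1}$ of two latent covariance matrices is triangular in a causal order, so its $j$th diagonal entry is the noise-variance ratio of variable $j$. Each column of the canonical mixing matrix is then the unique solution of an explicit linear system. The proof needs no Gaussian derivative identity, whitening, spectral theorem, or permutation-removal lemma.

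## 1 INTRODUCTION

Continuous, ordinal, and binary data are often modeled as monotone images of a Gaussian vector (Pearson, 1900; Fan et al., 2017). A single population then reveals the latent correlations, which generally leave causal directions open. Changes in noise variances across environments can settle those directions when the variables are observed directly (Rothenhäusler et al., 2015; Ghassami et al., 2017; Montagna, 2026). The main theorem of Anonymous (2026, Theorem 2) shows that they still do so through invariant mixed measurements.

The original proof has three stages. It recovers the latent covariances by treating two kinds of coordinates and three kinds of pairs, using Plackett's identity. It then recovers an unordered set of source directions by whitening and diagonalizing a generic linear combination. Finally, it matches sources to variables by showing that a wrong matching creates a directed cycle.

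We use acyclicity first, and no matching problem arises. The variance profile of every variable appears at that variable's own position on the diagonals of the covariance ratios. Once these numbers are known, the remaining equations are linear.

**Contributions.** The theorem is due to Anonymous (2026), and our contribution is its proof. **(1)** One elementary argument recovers the latent covariances for all measurement types. **(2)** The identity $(\Omega_e\Omega_0^{-1})_{jj}=d_{ej}/d_{0j}$ replaces source separation and permutation removal by one linear system per variable. **(3)** The same identity shows that the observed law determines whether the theorem's separation hypothesis holds.

## 2 RELATED WORK

**Mixed measurements and latent correlations.** Recovering a Gaussian correlation from a $2\times2$ table goes back to Pearson (1900). Uniqueness is usually deduced, as in Anonymous (2026), from the formula for the derivative of the bivariate normal distribution function in its correlation (Plackett, 1954). We prove this classical fact by counting crossings, a device familiar from Karlin & Novikoff (1963). Aligning scales through an invariant nonzero threshold is taken from Anonymous (2026). That paper uses it for ordinal coordinates in its proof and also for continuous coordinates in its estimator.

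**Variance-based source separation.** It is well known that distinct variance profiles determine a mixing matrix up to permutation and scale (Pham & Cardoso, 2001; Lanne et al., 2010), and that its columns are eigenvectors of a covariance ratio (Parra & Sajda, 2003). The shortest causal arguments we know are those of Rothenhäusler et al. (2015) and Montagna (2026), given under related hypotheses. Both already avoid whitening. Both reach a scaled permutation and need a second argument to remove it, which for DAGs is the lemma of Shimizu et al. (2006). Montagna's is closest to ours: it forms a matrix of the same shape as (4) below, diagonalizes it, and then permutes the result. We keep this similarity relation and read the eigenvalues, already labeled, from the diagonal.

**Direct uses of acyclicity.** Montagna & Locatello (2026) remove sinks recursively, under faithfulness and with two auxiliary environments. Li (2026) reads a mixing column from a covariance difference when a single known target changes. Neither setting covers the present theorem. The matrix fact we use is that the diagonals of triangular matrices multiply. It also underlies a known property of the relative gain array, which maps eigenvalues to diagonal entries and is the identity for a triangular eigenvector matrix (Bristol, 1966; Johnson & Shapiro, 1986). We are not aware of an earlier proof of this identification result that uses it.

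## 3 PROBLEM SETUP AND CANONICAL TARGET

The model is that of Anonymous (2026, Section 3).

**Environments and latent SCM.** An observed label $E$ takes each value $e\in\{0,\dots,m\}$ with positive probability. Given $E=e$, the latent vector $Y\in\mathbb R^p$ satisfies

$$Y=BY+\eta,\qquad \eta\sim\mathcal N(0,D_e),\qquad D_e=\operatorname{diag}(d_{e1},\dots,d_{ep})\succ0. \tag{1}$$

The matrix $B$ has zero diagonal and does not depend on $e$. Its graph $\mathrm{DAG}(B)$, with an edge $j\to i$ whenever $B_{ij}\ne0$, is acyclic.

**Invariant mixed measurements.** The observed coordinates are $X_j=g_j(Y_j)$, with unknown maps $g_j$ that do not depend on $e$. For a continuous coordinate, $g_j$ is strictly increasing and may have jumps. For an ordinal coordinate with $K_j\ge2$ levels, $g_j(y)=k$ when $\gamma_{j,k-1}<y\le\gamma_{jk}$, where $-\infty=\gamma_{j0}<\dots<\gamma_{jK_j}=\infty$. If $K_j=2$, the model requires $\gamma_{j1}\neq0$. Every ordinal coordinate therefore has a finite nonzero threshold.

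**Reference scale and canonical target.** Let $s_{0j}$ be the standard deviation of $Y_j$ in environment $0$, and put $S_0=\operatorname{diag}(s_{01},\dots,s_{0p})$. Define

$$Z=S_0^{-1}Y,\qquad B^\circ=S_0^{-1}BS_0,\qquad G=S_0^{-1}(I-B)^{-1},\qquad A^\circ=GS_0=(I-B^\circ)^{-1}. \tag{2}$$

In environment $e$, the vector $Z$ is centered Gaussian with covariance $\Omega_e=GD_eG^\top\succ0$. In environment $0$, each $Z_j$ is standard normal. The target $B^\circ$ has the same graph as $B$. A quantity is *identified* if it takes the same value in all models of this section that produce the given law $P(X,E)$.

**Cross-environment variance profiles.** Write $r_{ej}=d_{ej}/d_{0j}$ and $R_e=\operatorname{diag}(r_{e1},\dots,r_{ep})$. The profile of variable $j$ is $r_j=(r_{1j},\dots,r_{mj})$.

**H2 (variance-profile separation).** If $j\ne k$, then $r_j\ne r_k$.

## 4 POPULATION IDENTIFICATION

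### 4.1 One cut per coordinate identifies the covariance family

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For each $j$, choose a cut $c_j$ such that

$$q_j:=P(X_j\le c_j\mid E=0)\notin\{0,\tfrac12,1\}. \tag{3}$$

The event $\{X_j\le c_j\}$ records whether $Z_j$ lies below the known nonzero number $\Phi^{-1}(q_j)$. The probabilities of these events give the variances, and their $2\times2$ tables give the correlations. Appendix A shows that the cuts exist and proves the following statement.

**Proposition 1 (Covariance identification).** *In the model of Section 3, the matrices $\Omega_0,\dots,\Omega_m$ are identified.*

### 4.2 Main identification theorem: from diagonal entries to the full DAG

Consider the identified matrices

$$N_e:=\Omega_e\Omega_0^{-1}=GR_eG^{-1}=A^\circ R_e(A^\circ)^{-1}. \tag{4}$$

The last equality holds because the diagonal matrices $S_0$ and $R_e$ commute. For example, a single edge $1\to2$ with canonical coefficient $\beta$ gives

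$$N_e=\begin{pmatrix}r_{e1}&0\\ \beta(r_{e1}-r_{e2})&r_{e2}\end{pmatrix}.$$

The diagonal displays both profiles, and if they differ, a linear equation gives $\beta$. The same happens for every DAG.

**Theorem 2 (Canonical identification; Anonymous, 2026).** *Suppose a model of Section 3 satisfies H2. Then $B^\circ$ and $\mathrm{DAG}(B)$ are identified, and $G$ is identified up to positive scaling of its columns, with no permutation. Every model of Section 3 with the same law $P(X,E)$ has coefficient matrix $HBH^{-1}$ for some positive diagonal $H$.*

Appendix B.1 proves the theorem by showing that column $j$ of $(I-B^\circ)^{-1}$ is the unique solution $x\in\mathbb R^p$ of

$$\boxed{\;N_e\,x=(N_e)_{jj}\,x\quad(e=1,\dots,m),\qquad x_j=1.\;} \tag{5}$$

The original statement reaches its conclusion about $G$ in two steps: identification up to permutation and scale, followed by removal of the permutation. Theorem 2 gives their combined conclusion directly. The two steps can also be read as claims about arbitrary factorizations of the covariance family, including those that come from no DAG. Appendix B.2 covers that reading, and the proof of Theorem 2 does not use it.

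## 5 DISCUSSION AND CONCLUSION

Table 1 compares the ingredients of the two proofs. Substituting the arguments of Rothenhäusler et al. (2015) or Montagna (2026) into the original would shorten its third step and leave the other three in place.

**Table 1:** Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Latent scales | Separate continuous and ordinal arguments | One cut per coordinate |
| Latent correlations | Three pair types and Plackett's identity | Two points determine a line |
| Source directions | Matrix square root, hyperplane avoidance, spectral theorem | The linear system (5) |
| Source labels | Cycle argument on permutations | No separate step |

The proof also shows where each assumption enters. Gaussianity and measurement invariance are used only in Proposition 1, whose proof applies to any nondecreasing measurements that admit cuts (3), including censored values and unbounded counts. Acyclicity identifies the profiles without H2, so within the model class H2 is a property of the observed law. H2 is used only to make the solution of (5) unique.

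Our claims concern population identification. We do not revisit the intervention or finite-sample theorems of Anonymous (2026), and we make no claim about the statistical efficiency of (5).

## A MIXED-OBSERVATION IDENTIFICATION PROOF

This appendix proves Proposition 1.

**Cuts.** A cut satisfying (3) exists. Take $c_j=g_j(y)$, where $y=1$ for a continuous coordinate and $y$ is a finite nonzero threshold for an ordinal one. Then $q_j=\Phi(y/s_{0j})$. Condition (3) involves only the observed law, so we may fix the same cuts for all models with that law. Put $t_j=\Phi^{-1}(q_j)\ne0$.

In any such model, $\{z:g_j(s_{0j}z)\le c_j\}$ is a lower half-line, because $g_j$ is nondecreasing and $0<q_j<1$. Its standard normal measure is $q_j$, so its endpoint is $t_j$. Since $g_j$ does not depend on $e$, the events $\{X_j\le c_j\}$ and $\{Z_j\le t_j\}$ agree almost surely in every environment.

**Variances.** We have $P(X_j\le c_j\mid E=e)=\Phi\big(t_j/\sqrt{\Omega_{e,jj}}\big)$. As $t_j\neq0$, this identifies $\Omega_{e,jj}$.

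**Correlations.** Fix an environment and two distinct coordinates of $Z$. Let $U,W$ be their standardized versions, $a,b$ their standardized thresholds, which are now known, and $\rho\in(-1,1)$ their correlation. Given $U=u$, the variable $W$ is $\mathcal N(\rho u,1-\rho^2)$. For both $J=(-\infty,a)$ and $J=(a,\infty)$, the observed law therefore gives the number

$$P(U\in J,\ W\le b)=\int_J\Phi(\ell_\rho(u))\,\phi(u)\,du,\qquad \ell_\rho(u):=\frac{b-\rho u}{\sqrt{1-\rho^2}}.$$

Suppose $\rho'$ gives the same two numbers. The continuous function $\Phi\circ\ell_\rho-\Phi\circ\ell_{\rho'}$ then integrates to zero against $\phi>0$ on each interval, so it has a zero in each. Thus the lines $\ell_\rho$ and $\ell_{\rho'}$ meet at two distinct points and have the same slope. Since $\rho/\sqrt{1-\rho^2}$ is strictly increasing, $\rho=\rho'$. The variances and correlations determine $\Omega_e$. ∎

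## B CAUSAL IDENTIFICATION PROOFS

### B.1 Proof of Theorem 2

**The diagonal.** List the variables in a topological order. Then $I-B^\circ$ and its inverse $A^\circ$ are lower triangular with unit diagonal. Diagonals of lower triangular matrices multiply, so (4) gives

$$A^\circ_{jj}=1,\qquad (N_e)_{jj}=r_{ej}. \tag{6}$$

Reordering the variables permutes rows and columns together. Hence (6) also holds in the original labeling, and the topological order need not be known.

**The columns.** Let $\lambda\in\mathbb R^m$ and write $x=A^\circ y$. By (4),

$$N_ex=\lambda_ex\ \text{ for }e=1,\dots,m\quad\Longleftrightarrow\quad y_k\,(r_k-\lambda)=0\ \text{ for }k=1,\dots,p. \tag{7}$$

In system (5), we have $\lambda=r_j$ by (6). Under H2, the right side of (7) then says that $y_k=0$ for all $k\ne j$, that is, $x$ is a multiple of column $j$ of $A^\circ$. Because $A^\circ_{jj}=1$, the condition $x_j=1$ selects that column itself.

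**Conclusion.** Take a second model with the same observed law, and mark its parameters with tildes. By Proposition 1 it has the same matrices $N_e$. By (6) it has the same profiles, so it also satisfies H2. The columns of $\widetilde A^\circ$ and $A^\circ$ are thus the unique solutions of the same systems (5). Hence $\widetilde A^\circ=A^\circ$ and $\widetilde B^\circ=B^\circ$, and the graphs agree. With $H=\widetilde S_0S_0^{-1}$, the definitions (2) give $\widetilde G=GH^{-1}$ and $\widetilde B=HBH^{-1}$. ∎

### B.2 Arbitrary factorizations

Assume H2, and suppose $\Omega_e=VC_eV^\top$ for all $e$, with $V$ invertible and each $C_e$ diagonal. Then $N_eV=VC_eC_0^{-1}$, so each column of $V$ satisfies (7) for some $\lambda$. At most one profile equals $\lambda$, so that column is a multiple of a column of $A^\circ$. As $V$ is invertible, it equals $G$ up to column permutation and nonzero scaling.

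The rows of $V^{-1}$ are therefore those of $I-B^\circ$, permuted and rescaled, and the rule of Shimizu et al. (2006) selects their order uniquely. Indeed, suppose that placing row $\pi(i)$ of $I-B^\circ$ in position $i$ leaves no zero on the diagonal. In a topological labeling this requires $\pi(i)\ge i$ for all $i$. Summing over $i$ forces $\pi$ to be the identity. ∎
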